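\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Minimax singular value shrinkage with optimal regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an exactly minimax estimator of an $n\times m$ normal mean matrix, $n\ge m$, whose Frobenius risk is within $Cm$ of the risk of an oracle that sees the mean matrix and rescales each observed singular value optimally. The constant $C$ is absolute, and the result holds for all dimensions and all mean matrices. No estimator has worst-case regret below $m$. Thus, the optimal regret is of order $m$, with no logarithmic factor, and exact minimaxity does not change this order. In particular, a minimax estimator can match, up to $Cm$, the Schatten norm shrinkage estimator whose exponent is chosen in hindsight. The same guarantees are attained by an admissible generalized Bayes estimator, and they carry over to prediction under the Kullback--Leibler loss.
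\end{abstract}

\section{Introduction}

Let $X\sim{\rm N}_{n,m}(M,I_n,I_m)$ with $n\ge m\ge1$, so that $Z=X-M$ has independent standard normal entries. We assess an estimator of $M$ by its Frobenius risk
\[
R(M,\hat M)=\E_M\|\hat M-M\|_\F^2 .
\]
An estimator is minimax if and only if its risk never exceeds $nm$.

Write the singular value decomposition as $X=\sum_{i=1}^m s_iu_iv_i^\top$, where $s_1>\dots>s_m>0$ almost surely. Most estimators of $M$ in use have the equivariant form
\begin{equation}
\hat M=\sum_{i=1}^m\hat\sigma_i(s)\,u_iv_i^\top . \label{equiv}
\end{equation}
Put $y_i=u_i^\top Mv_i$, and let $|\cdot|$ be the Euclidean norm. The loss of \eqref{equiv} is
\begin{equation}
\|\hat M-M\|_\F^2=\big(\|M\|_\F^2-|y|^2\big)+|\hat\sigma-y|^2 . \label{decomp}
\end{equation}
An oracle that knows $M$ therefore takes $\hat\sigma=y$ and has risk
\[
R^*(M)=\E_M\big[\|M\|_\F^2-|y|^2\big].
\]
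We call $R(M,\hat M)-R^*(M)$ the regret of $\hat M$.

Estimators of the form \eqref{equiv} have been developed with two different aims. The first is minimaxity in finite samples. This line includes the estimators of \cite{js} and \cite{em}, the work of \cite{stein} and \cite{tsukuma}, and the singular value shrinkage prior of \cite{mk}. Oracle inequalities are known for the James--Stein and Efron--Morris estimators, but their benchmarks are linear estimators \citep{dj,matsuda}. Recently, \cite{lmk} connected these two estimators by the Schatten norm shrinkage rules
\begin{equation}
\hat\sigma_i=s_i-\alpha(s)\,s_i^{p-1},\qquad 0\le p\le2, \label{schatten}
\end{equation}
and gave conditions for their minimaxity when $p$ is fixed. The best exponent in their experiments depends strongly on $M$, and they asked for a minimax estimator that adapts $p$ to the data. They also noted that their minimax nuclear norm rule may be less accurate than singular value thresholding tuned as in \cite{cst}. Both points raise the question of how much accuracy must be given up to retain minimaxity.

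The second aim is to approach the oracle when the dimensions are large. For fixed rank, this was achieved by \cite{sn}, \cite{nada} and \cite{gd}. For rank proportional to the dimension, the limiting optimal shrinker was derived by \cite{bun}, \cite{troiani} and \cite{pm}. These results assume an asymptotic model for the spectrum of $M$, and they do not give minimaxity.

In this study, we show that one estimator achieves both aims, in finite samples and with no assumption on $M$. It satisfies
\begin{equation}
R(M,\hat M)\le\min\{nm,\ R^*(M)+Cm\}\qquad\text{for all }n\ge m\ge1,\ M\in\RR^{n\times m}. \label{main}
\end{equation}
Here and below, $C$ denotes an absolute constant that may change from line to line. We also show that the order $m$ cannot be improved. Hence, adapting to an arbitrary unknown spectrum costs a bounded amount per singular value. We are not aware of an earlier regret bound of this order, even without the requirement of minimaxity.

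Section~\ref{sec:est} constructs an estimator with regret of order $m$. Section~\ref{sec:minimax} makes it minimax and treats admissibility and prediction. Section~\ref{sec:disc} discusses limitations. The theorems and their corollaries are proved in the Appendix.

\section{Multiscale shrinkage estimator}\label{sec:est}

Let $\zeta=n-m$ and $J(s)=\prod_is_i^\zeta\prod_{i<j}(s_i^2-s_j^2)$. By \eqref{decomp}, our task is to estimate $y$. The starting point is that $y$ acts as the natural parameter of an exponential family for $s$.

\begin{proposition}\label{joint}
On $\{s_1>\dots>s_m>0\}\times\RR^m$, the law of $(s,y)$ is
\[
\exp(y\cdot s-|s|^2/2)\,J(s)\,\dd s\,\Lambda_M(\dd y),
\]
where the finite measure $\Lambda_M$ is invariant under signed permutations of the coordinates.
\end{proposition}

Indeed, $\dd X$ is proportional to $J(s)\,\dd s$ times the invariant measure of the singular vectors, $y$ depends only on the singular vectors, and $\|X-M\|_\F^2=|s|^2-2y\cdot s+\|M\|_\F^2$. The invariant measure is unchanged by permuting the pairs $(u_i,v_i)$ and by reversing the sign of $u_i$.

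The score of this family suggests $s-\nabla\log J(s)$, which is the unmodified estimator of \cite{stein}. It is very unstable when singular values are close. We average it over windows of neighbouring singular values and combine different window lengths by taking medians. Since $y_i$ is nearly monotone in $i$, the two windows adjacent to $i$ give approximate upper and lower bounds for $y_i$. This use of one-sided averages is borrowed from confidence bands for monotone regression \citep{dumbgen}.

\paragraph{Cells.}
A cell is a pair $(c,L)$ with $c\in\{0,1,2,\dots\}$ and $L\in\{1,2,4,\dots\}$. It serves the singular values in $[cL,(c+1)L)$. Put
\[
\rho=\max(c,1),\qquad \tau(t)=(t^2-c^2)/\rho .
\]
We call $s_j$ inner if $|\tau(s_j/L)|<50$, and outer otherwise. Let $t_1>\dots>t_k$ be the inner values of $s_j/L$, let $\theta_1,\dots,\theta_k$ be the corresponding values of $Ly_j$, and write $\tau_i=\tau(t_i)$. Let $\mu_0$ be the measure with mass $\zeta$ at zero and unit masses at $\pm s_j/L$ for each outer $s_j$. Define
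\begin{gather*}
\mathcal H(t)=\frac{L^2}{2}|t|^2-\sum_{i<j}\log(t_i^2-t_j^2)-\sum_i\int\log|t_i-x|\,\mu_0(\dd x),\\
K=L^2+k+\int\frac{\mu_0(\dd x)}{1+(x-c)^2},\qquad
\beta=L^2c+\int\frac{(x-c)\,\mu_0(\dd x)}{1+(x-c)^2}.
\end{gather*}
Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. Set
\[
\nu_1=\sum_{i=1}^k\phi(\tau_i),\qquad \nu_2=\sum_{i=1}^k\phi(\tau_i+7),\qquad
\mathcal J=\{i:\nu_1<i\le\nu_2\}.
\]
Then
\begin{equation}
\{i:|t_i-c|\le1\}\subset\{i:|\tau_i|\le3\}\subset\mathcal J\subset\{i:|\tau_i|\le4\}. \label{zones}
\end{equation}

\paragraph{Estimation in a cell.}
We use three absolute constants $C_1$, $\ell_0$ and $\kappa_0$, which are fixed in Lemma~\ref{apriori}, Lemma~\ref{spacing} and Section~\ref{proof1}, respectively. A scale is an integer $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$. For a window of indices $u,\dots,u+3\ell$, put $h_1=t_u-t_{u+\ell}$, $h_2=t_{u+2\ell}-t_{u+3\ell}$ and
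\begin{equation}
w_j=\Big(\min\Big\{1,\frac{t_u-t_j}{h_1},\frac{t_j-t_{u+3\ell}}{h_2}\Big\}\Big)_+,\qquad
Y_{u,\ell}=\frac{w\cdot\nabla\mathcal H(t)+(\ell-1)(h_1^{-1}-h_2^{-1})}{\sum_jw_j}. \label{window}
\end{equation}
Note that $\sum_jw_j\ge\ell$. A scale $\ell$ is available at $i\in\mathcal J$ if $i\pm3\ell\in\mathcal J$.

To compute $\hat\theta_i$, start from $\beta$. For each available scale $\ell$, in increasing order, replace the current value by the median of itself, $Y_{i-3\ell,\ell}$ and $Y_{i,\ell}$. Finally, project the result onto $[\beta-C_1K,\beta+C_1K]$.

\paragraph{Choice of the cell.}
For each $j$, let $L_j$ be the smallest $L$ for which the cell $(\lfloor s_j/L\rfloor,L)$ satisfies $K\le\kappa_0L^2$. It exists because $K/L^2\to1$ as $L\to\infty$. We set $\hat y_j=\hat\theta_i/L_j$, where $i$ is the index of $s_j$ in that cell, and
\[
\hat M_{\rm MS}=\sum_{j=1}^m\hat y_j\,u_jv_j^\top .
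\]

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ such that, for all $n\ge m\ge1$ and all $M$,
\[
R(M,\hat M_{\rm MS})-R^*(M)=\E_M|\hat y-y|^2\le C_0m .
\]
\end{theorem}

This order is optimal for every shape of the matrix.

\begin{theorem}\label{lower}
Every estimator $\hat M$, equivariant or not, satisfies $\sup_M\{R(M,\hat M)-R^*(M)\}\ge m$.
\end{theorem}

\begin{remark}
Suppose that all singular values of $M$ equal $\sigma$ and let $\sigma\to\infty$. Then $R^*(M)\to nm-m(m+1)/2$, while the shrinkage applied by the James--Stein, Efron--Morris and Schatten norm estimators of \cite{lmk} tends to zero. Their worst-case regret is therefore at least $m(m+1)/2$.
\end{remark}

\section{Minimax estimator and predictive density}\label{sec:minimax}

Theorem~\ref{upper} does not give minimaxity, because $nm-R^*(M)$ can be as small as $m$. We therefore use $\hat M_{\rm MS}$ only when the observed singular values are crowded or small, and use a conservative estimator otherwise. The latter is analysed by the usual unbiased estimate of risk.

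\begin{proposition}[\citealp{stein,cst}]\label{sure}
Let $a:\RR^m\to\RR^m$ be bounded, Lipschitz and equivariant under signed permutations. The estimator \eqref{equiv} with $\hat\sigma=s-a(s)$ has risk $nm-\E_MG(a)$, where
\[
G(a)=2\sum_i\Big(\frac{\partial a_i}{\partial s_i}+\zeta\frac{a_i}{s_i}\Big)
+2\sum_{i<j}\Big(\frac{a_i-a_j}{s_i-s_j}+\frac{a_i+a_j}{s_i+s_j}\Big)-|a|^2 .
\]
\end{proposition}

Let $\mathcal S$ be the collection of the $2m$ points $\pm s_j$, and let $\zeta'=(n-m-1)_+$. For $h>0$, define
\[
N_h(t)=\sum_{x\in\mathcal S}\frac{h^2}{(t-x)^2+h^2},\qquad
D_h(s)=\sum_jN_h(s_j)^2,\qquad
T_h(s)=D_h(s)+\sum_j\frac{\zeta'^2h^2}{s_j^2+h^2}.
\]
For a constant $\kappa\ge1$, we use the bandwidth
\begin{equation}
h(s)=\inf\{H+\|s-s'\|_\infty:\ H\ge1,\ s'\in\RR^m,\ D_H(s')\ge\kappa m\}. \label{band}
\end{equation}
The set in \eqref{band} is empty if and only if $4m^2<\kappa$, and then we put $h\equiv\infty$. Let
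\[
b_j=\sum_{x\in\mathcal S}\frac{s_j-x}{(s_j-x)^2+h(s)^2},\qquad
e_j=\frac{\zeta's_j}{s_j^2+1},\qquad a=\frac b4+\frac e2 .
\]
The term $b$ pulls nearby singular values together, and $e$ is a regularized Efron--Morris shrinkage. We define $\hat M_\kappa$ as the estimator \eqref{equiv} with
\[
\hat\sigma=\begin{cases}\hat y&\text{if }T_1(s)>162\kappa m,\\ s-a(s)&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{minimax}
There is an absolute constant $\kappa$ such that $\hat M_\kappa$ satisfies \eqref{main}.
\end{theorem}

No condition on $n-m$ is needed, so square matrices are included. By \eqref{decomp}, no rescaling of the singular values has smaller loss than the oracle, even if it uses $M$. This gives the following answer to the adaptation problem of \cite{lmk}.

\begin{corollary}\label{adapt}
Let $\hat M_{p,\alpha}$ denote the rule \eqref{schatten}. The minimax estimator $\hat M_\kappa$ satisfies
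\[
R(M,\hat M_\kappa)\le\E_M\Big[\inf_{p,\alpha}\|\hat M_{p,\alpha}-M\|_\F^2\Big]+Cm\qquad\text{for all }M .
\]
The same holds for the positive-part rules, which include singular value soft thresholding.
\end{corollary}

The estimator $\hat M_\kappa$ is discontinuous, but its guarantees are shared by a Bayes rule.

\begin{corollary}\label{admissible}
For all $n\ge m\ge1$, there is an orthogonally invariant prior whose generalized Bayes estimator is admissible and satisfies \eqref{main}.
\end{corollary}

Finally, consider predicting an independent copy $\tilde X$ of $X$ by a density $\hat p(\cdot\mid X)$. Let $R_{\rm KL}(M,\hat p)$ be the expected Kullback--Leibler divergence from the true density of $\tilde X$ to $\hat p$. The minimax risk is $(nm/2)\log2$ \citep{glx}. Let $R^*_{\rm KL}(M)$ be the infimum of $R_{\rm KL}(M,\hat p)$ over all orthogonally equivariant $\hat p$. This benchmark may use the singular values of $M$.

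\begin{corollary}\label{predict}
For all $n\ge m\ge1$, there is a predictive density $\hat p$ such that
\[
R_{\rm KL}(M,\hat p)\le\min\Big\{\frac{nm}2\log2,\ R^*_{\rm KL}(M)+Cm\Big\}\qquad\text{for all }M .
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

We determined the order of the optimal regret of singular value shrinkage and showed that a minimax estimator attains it. The constants in our proofs are large and have not been optimized. We report no simulations and make no claim about the performance of $\hat M_\kappa$ in small dimensions.

Two questions remain. First, when $n$ and $m$ are comparable and $M$ has bounded rank, $R^*(M)$ is itself at most of order $m$. Thus, \eqref{main} does not recover the exact fixed-rank asymptotics of \cite{gd}, and a remainder that decreases with the rank would be desirable. Second, the prior in Corollary~\ref{admissible} is not explicit, and we do not know whether it can be taken superharmonic.

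\appendix
\section{Technical Lemmas}

We write $f[x,x']=(f(x)-f(x'))/(x-x')$ and $f[x,x]=f'(x)$.

\subsection{Estimation in one cell}

By Proposition~\ref{joint}, the law of $(s,y)$ is a mixture over $\gamma\in\RR^m$ of the following laws. Draw $x\in\RR^m$ from the density proportional to $\exp(\gamma\cdot x-|x|^2/2)|J(x)|$. Then obtain $(s,y)$ by applying to both $x$ and $\gamma$ the signed permutation that makes $x$ positive and decreasing.

Fix $\gamma$ and a cell. Condition on the set of labels $j$ with $|\tau(x_j/L)|<50$ and on all the other coordinates of $x$. We denote this conditional law by $\PP'$ and its expectation by $\E'$. Under $\PP'$, the quantities $k,\mu_0,K,\beta$ are constant. The pair $(t,\theta)$ has density proportional to
\begin{equation}
\exp\{\theta\cdot t-\mathcal H(t)\}, \label{local}
\end{equation}
where $\theta$ runs over the signed permutations of a fixed vector $\theta^*_1\ge\dots\ge\theta^*_k\ge0$.

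Given $t$, exchanging $\theta_i$ and $\theta_j$ multiplies \eqref{local} by $\exp\{-(\theta_i-\theta_j)(t_i-t_j)\}$, and reversing the sign of $\theta_i$ multiplies it by $\exp(-2\theta_it_i)$. Hence $\xi=\E'[\theta\mid t]$ satisfies
\begin{equation}
\xi_1\ge\dots\ge\xi_k\ge0. \label{mono}
\end{equation}
Let $I_i=1\{|\tau_i|\le4\}$. We will use that inner values satisfy $|t_i-c|<50$, that $I_i=1$ implies $|t_i-c|\le4$, and that every real $x$ with $|x-c|\le6$ satisfies $|\tau(x)|<50$.

\begin{lemma}\label{apriori}
There is an absolute constant $C_1\ge1$ such that $\E'\sum_iI_i(|\theta_i-\beta|-C_1K)_+^2\le2k$.
\end{lemma}

\begin{proof}
Take an inner label $j$ and a sign, and put $(r,\theta)=\pm(x_j/L,L\gamma_j)$. Given the other coordinates, $r$ has density proportional to
\[
\exp\Big\{\theta r-L^2r^2/2+\int\log|r-x|\,\mu_j(\dd x)\Big\}
\]
on $\{|\tau(r)|<50\}$, where $\mu_j$ is $\mu_0$ plus $2(k-1)$ unit masses. For $|r-c|\le6$, the function
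\[
r\mapsto\log|r-x|-\frac12\log\{1+(x-c)^2\}+\frac{(r-c)(x-c)}{1+(x-c)^2}
\]
is at most $C/\{1+(x-c)^2\}$, and its average over a unit subinterval is at least $-C/\{1+(x-c)^2\}$. This follows from Taylor's formula if $|x-c|\ge12$, and from the local integrability of the logarithm otherwise.

Therefore, on $[c-6,c+6]$ the density is proportional to $\exp\{(\theta-\beta)(r-c)+\varrho(r)\}$, where $\varrho\le CK$ and the unit averages of $\varrho$ are at least $-CK$. Apply Jensen's inequality on $[c+5,c+6]$ or on $[c-6,c-5]$, according to the sign of $\theta-\beta$. This gives
\[
\PP'(|r-c|\le4)\le\exp(C_1K-|\theta-\beta|).
\]
Since $z^2e^{-z}\le1$ for $z\ge0$, summing over labels and signs proves the lemma.
\end{proof}

Extend $\theta^*$ by $\theta^*_i=\infty$ for $i\le0$ and $\theta^*_i=-\infty$ for $i>k$.

\begin{lemma}\label{perm}
For $1\le i\le k$ and every integer $\ell\ge1$,
\[
\E'\big[{\rm dist}(\theta_i,[\theta^*_{i+2\ell},\theta^*_{i-2\ell}])^2\mid t\big]\le\frac4\ell\sum_{j:|j-i|>\ell}(t_i-t_j)^{-2}.
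\]
\end{lemma}

\begin{proof}
Suppose that $i+2\ell\le k$, and let $z>0$. At least $\ell$ indices $j>i+\ell$ have $|\theta_j|\ge\theta^*_{i+2\ell}$. Reversing the sign of $\theta_j$ if necessary and then exchanging $\theta_i$ and $\theta_j$, we obtain
\[
\ell\,\PP'(\theta_i\le\theta^*_{i+2\ell}-z\mid t)
\le2\sum_{j>i+\ell}\PP'(\theta_i\le\theta^*_{i+2\ell}-z,\ \theta_j\ge\theta^*_{i+2\ell}\mid t)
\le2\sum_{j>i+\ell}e^{-z(t_i-t_j)} .
\]
If $i-2\ell\ge1$, at least $\ell$ indices $j<i-\ell$ have $\theta_j\le\theta^*_{i-2\ell}$, which gives the corresponding bound for the upper tail. Integrate both bounds against $2z\,\dd z$.
\end{proof}

Since the endpoints of $\mathcal J$ are random, we need weighted estimates. A weight is a function $\Theta=\exp(-\lambda|\nu-z|)$ with $\nu\in\{\nu_1,\nu_2\}$, $z\in\RR$ and $0\le\lambda\le1$. In particular, $\Theta=1$ is a weight.

The next lemma bounds the spacings of the singular values from below, uniformly in $\gamma$. Its proof uses integration by parts identities of the kind known as loop equations \citep{johansson}. We choose the vector fields so that \eqref{mono} determines the sign of the unknown term.

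\begin{lemma}\label{spacing}
There is an absolute constant $\ell_0\ge3$ such that, for every weight $\Theta$,
\begin{align}
\E'[\Theta\,1\{\tau_i\ge-4\}\,t_i^{-2}]&\le\frac{CK^2}{r(r+\zeta)}\E'\Theta
&&\text{if }r:=k-i+1\ge\ell_0, \label{edge}\\
\E'[\Theta I_i(t_i-t_j)^{-2}]&\le\frac{CK^2}{(i-j)^2}\E'\Theta
&&\text{if }|i-j|\ge\ell_0. \label{bulk}
\end{align}
\end{lemma}

\begin{proof}
We use the coordinates $\tau_1,\dots,\tau_k$. Let $\omega(\tau)=(c^2+\rho\tau)/\rho^2$ and $\varphi(\tau)=50^2-\tau^2$. A subscript $l$ means evaluation at $\tau_l$, so that $\omega_l=t_l^2/\rho^2$. A subscript $o$ refers to an outer value $t_o=s_o/L$. Given $\theta$, the density of $\tau$ is proportional to
\[
e^{\theta\cdot t-L^2\rho\sum_l\tau_l/2}\prod_l\omega_l^{(\zeta-1)/2}\prod_{l<l'}(\tau_l-\tau_{l'})\prod_{l,o}|\tau_l-\tau_o| .
\]
Consider a Lipschitz field $v_l=\omega_lq_l$, where $q_l$ contains the factor $\varphi_l$. The product of $v_l$ and the density vanishes at both ends of the range of $\tau_l$. Hence, for Lipschitz $\Psi$,
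\begin{equation}
\E'\Big[\Psi\Big\{{\rm div}\,v+\sum_{l<l'}\frac{v_l-v_{l'}}{\tau_l-\tau_{l'}}
+\sum_lq_l\Big(\frac{\zeta-1+t_l\xi_l}{2\rho}+F_l\Big)\Big\}+v\cdot\nabla\Psi\Big]=0, \label{loop}
\end{equation}
where $F(\tau)=\omega(\tau)\{-L^2\rho/2+\sum_o(\tau-\tau_o)^{-1}\}$. For $|\tau|<50$, we have
\begin{equation}
\frac{\varphi(\tau)}{|\tau-\tau_o|}\le\frac C{|\tau_o|},\qquad
\sum_o\frac{\omega_o}{\tau_o^2}\le\sum_o\frac1{(t_o-c)^2}\le CK. \label{outer}
\end{equation}

\emph{Proof of \eqref{edge}.}
If $\tau_i\ge-4$ and $t_i>1$, then $\zeta/t_i^2\le C\zeta/(1+c^2)\le CK$, so that $r(r+\zeta)/t_i^2\le CK^2$. It remains to treat the event $\{\tau_i\ge-4,\ t_i\le1\}$, which is empty unless $c\le5$.

Assume $c\le5$. Let $\omega_*=\omega_i+\epsilon$ with $\epsilon>0$, and take $q=\varphi/(\omega+\omega_*)$ and $\Psi=\Theta$. Put $W=\sum_lq_l/\rho$. The product rule for divided differences gives
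\[
\sum_{l,l'}v[\tau_l,\tau_{l'}]\ge W\sum_l\frac{\omega_*}{\omega_l+\omega_*}-Ck^2\ge\frac{rW}2-Ck^2 .
\]
The diagonal part of this sum and ${\rm div}\,v$ are at most $C(W+k)$ in absolute value. Also, $q_lt_l\xi_l\ge0$ and $|v\cdot\nabla\Theta|\le Ck\Theta$. Since $1/|\tau_o|\le5/(t_o-c)^2$, \eqref{outer} gives $|q_lF_l|\le CK$. Thus, \eqref{loop} yields
\[
(r/4+\zeta/2-C)\,\E'[\Theta W]\le CK^2\E'\Theta .
\]
If $t_i\le1$, then $W\ge r/(2\rho\omega_*)$. Taking $\ell_0$ large and letting $\epsilon\to0$ proves \eqref{edge}.

\emph{Proof of \eqref{bulk}.}
Let $\ell=|i-j|$ and $\eta=|\tau_i-\tau_j|+\epsilon$. Define
\[
Q(\tau)=(\tau-\tau_i)^2+\eta^2,\quad\chi=\frac1Q,\quad
\bar\tau=\frac{\sum_l\varphi_l\chi_l\tau_l}{\sum_l\varphi_l\chi_l},\quad
q(\tau)=(\tau-\bar\tau)\varphi(\tau)\chi(\tau),
\]
so that $\sum_lq_l=0$. Take $\Psi=\Theta\vartheta^2$ with $\vartheta=\min\{1,(5-|\tau_i|)_+\}$. We may then assume $|\tau_i|\le5$. Put
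\[
\alpha=Q(\bar\tau)^{1/2}/\eta\ge1,\qquad\Omega=\alpha^2\sum_l\omega_l\chi_l .
\]
We first note that
\begin{equation}
\sum_l|\tau_l-\bar\tau|\,|\tau_l-\tau_i|\,\chi_l\le Ck. \label{S}
\end{equation}
Each term with $|\tau_l-\tau_i|\ge1$ is bounded. The other terms have $\varphi_l\ge1$, and for them we use the Cauchy--Schwarz inequality and $\sum_l\varphi_l\chi_l(\tau_l-\bar\tau)^2\le\sum_l\varphi_l\chi_l(\tau_l-\tau_i)^2\le Ck$. It follows that, if $|f|\le C$ and $|f'|\le C$ on $[-50,50]$, then
\begin{equation}
\Big|\sum_lf_l\,(\tau_l-\bar\tau)\chi_l\Big|\le Ck. \label{cancel}
\end{equation}
Indeed, because $\sum_lq_l=0$, we may replace $f$ by $f-(f_i/\varphi_i)\varphi$, which vanishes at $\tau_i$. We now bound the terms of \eqref{loop}.

(i) The sequence $q_l$ has sum zero and changes sign once, from positive to negative. By \eqref{mono}, $t_l\xi_l$ is nonincreasing. Hence $\sum_lq_l(\zeta-1+t_l\xi_l)\ge0$.

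(ii) We have $F[\tau,\tau_i]=-L^2/2-\sum_o\omega_o/\{(\tau-\tau_o)(\tau_i-\tau_o)\}$. By \eqref{outer}, $\varphi_l|F_l-F_i|\le CK|\tau_l-\tau_i|$. Thus, \eqref{S} gives $|\sum_lq_lF_l|\le CK^2$.

(iii) Write $v=\varphi P/Q$ with $P(\tau)=\omega(\tau)(\tau-\bar\tau)$. Since $P$ and $Q$ are quadratic, $(P/Q)[\tau,\tau']=\chi(\tau)\chi(\tau')B(\tau,\tau')$, where $B$ is affine in $\tau$ and $B(\bar\tau,\tau')=Q(\bar\tau)\omega(\tau')$. Moreover,
\[
v[\tau,\tau']=\varphi(\tau)\,(P/Q)[\tau,\tau']-(\tau+\tau')\,(P/Q)(\tau').
\]
We sum over both arguments, using the definition of $\bar\tau$ for the first term and \eqref{cancel} for the second. This gives
\[
\sum_{l,l'}v[\tau_l,\tau_{l'}]\ge\Omega\,\eta^2\sum_l\varphi_l\chi_l-Ck^2\ge\frac{\ell\,\Omega}2-Ck^2 .
\]
For the last step, if $\eta\le1$, each index $l$ between $i$ and $j$ has $\eta^2\varphi_l\chi_l\ge1/2$. If $\eta>1$, then $\ell\Omega\le Ck^2$.

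(iv) Since $|\tau-\bar\tau|\le2\alpha Q(\tau)^{1/2}$, the partial derivatives of $q(\tau)$ with respect to $\tau$, $\tau_i$ and $\eta$ are at most $C\alpha\chi(\tau)$ in absolute value. The last two are also bounded by $C\alpha\varphi(\tau)\chi(\tau)$. Differentiating $\sum_lq_l=0$ and using $\sum_l\varphi_l\chi_l\ge\chi_i=\max_l\chi_l$, we obtain $|\partial\bar\tau/\partial\tau_l|\le C\alpha$. The terms $\omega'q_l=q_l/\rho$ sum to zero. Therefore,
\[
|{\rm div}\,v|+\Big|\sum_lv[\tau_l,\tau_l]\Big|\le C\alpha\sum_l\omega_l\chi_l\le C\Omega .
\]

(v) By \eqref{cancel}, $|v\cdot\nabla\Theta|\le Ck\Theta$. Also, $|v_i|\le C\omega_i\alpha/\eta\le C\Omega^{1/2}$. Hence $|v\cdot\nabla\Psi|\le\Psi\Omega+Ck\Theta$.

Substituting (i)--(v) into \eqref{loop} gives $(\ell/4-C)\E'[\Psi\Omega]\le CK^2\E'\Theta$. If $1/2\le t_j/t_i\le2$, every $t_l$ between $t_i$ and $t_j$ is at least $(t_i+t_j)/3$, so that
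\[
\liminf_{\epsilon\to0}\Omega\ge\frac{\ell}{18(t_i-t_j)^2}.
\]
For large $\ell_0$, Fatou's lemma proves \eqref{bulk} on this event. On its complement, $|t_i-t_j|\ge t_{\min(i,j)}/2$, and we apply \eqref{edge} to the index $\min(i,j)$, for which $r>\ell$.
\end{proof}

\begin{lemma}\label{noise}
For a window as in \eqref{window}, let $E_{u,\ell}=Y_{u,\ell}-w\cdot\theta/\sum_jw_j$. For every weight $\Theta$,
\[
\E'[\Theta I_uI_{u+3\ell}E_{u,\ell}^2]\le CK^2\ell^{-2}\,\E'\Theta .
\]
\end{lemma}

\begin{proof}
Condition on $\theta$, on all $t_j$ with $j\le u$ or $j\ge u+3\ell$, on $w$, and on the differences $t_j-t_{u+\ell}$ for $u+\ell\le j\le u+2\ell$. One coordinate $z=t_{u+\ell}$ remains, and $\dd t/\dd z=w$. Its density is proportional to $(h_1h_2)^{\ell-1}\exp\{\theta\cdot t-\mathcal H(t)\}$. The logarithmic derivative of this density is $-V$, where $V=E_{u,\ell}\sum_jw_j$.

Since $\ell\ge3$, integration by parts gives $\E[\Theta V^2]=\E[\dd(\Theta V)/\dd z]$ under this conditional law. We have $|\dd\Theta/\dd z|\le C\ell\Theta$. Writing $I=I_uI_{u+3\ell}$, which does not depend on $z$, we obtain
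\begin{equation}
\E'[\Theta IV^2]\le2\E'\big[\Theta I\{w^\top\nabla^2\mathcal H\,w+(\ell-1)(h_1^{-2}+h_2^{-2})\}\big]+C\ell^2\E'\Theta . \label{second}
\end{equation}
Here
\[
w^\top\nabla^2\mathcal H\,w=\sum_{j<l}\Big\{\Big(\frac{w_j-w_l}{t_j-t_l}\Big)^2+\Big(\frac{w_j+w_l}{t_j+t_l}\Big)^2\Big\}
+\sum_jw_j^2\Big\{L^2+\int\frac{\mu_0(\dd x)}{(t_j-x)^2}\Big\}.
\]
Each pair contributes at most $\min\{2(h_1^{-2}+h_2^{-2}),\,5(t_j-t_l)^{-2}\}$, and $w_j/t_j\le1/t_{u+2\ell}$. When $I=1$, the last display is therefore at most
\[
C\ell^2(h_1^{-2}+h_2^{-2})+5\sum_{j=u}^{u+3\ell}\ \sum_{l:|l-j|>\ell}(t_j-t_l)^{-2}+\frac{3\ell\zeta}{t_{u+2\ell}^2}+C\ell K .
\]
By Lemma~\ref{spacing} and $\ell\le K$, the right-hand side of \eqref{second} is at most $CK^2\E'\Theta$. Finally, $\sum_jw_j\ge\ell$.
\end{proof}

\begin{lemma}\label{cell}
$\E'\sum_{i\in\mathcal J}(\hat\theta_i-\theta_i)^2\le CK^2$.
\end{lemma}

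\begin{proof}
For $i\in\mathbb Z$, let $\bar\theta_i$ be the projection of $\theta^*_i$ onto $[\beta-C_1K,\beta+C_1K]$. This sequence is nonrandom and nonincreasing, with total variation $2C_1K$. Put $o_i(\ell)=\bar\theta_{i-3\ell}-\bar\theta_{i+3\ell}$. For $1\le i\le k$, let $\ell_i$ be the smallest scale $\ell$ with $o_i(2\ell)>K/\ell$. Then $o_i(\ell_i)\le CK/\ell_i$, also when $\ell_i=\ell_0$. We claim that
\begin{equation}
\sum_{i=1}^k\ell_i^{-2}\le C. \label{vitali}
\end{equation}
Go through the intervals $[i-6\ell_i,i+6\ell_i]$ in order of increasing length, and keep those that are disjoint from all intervals kept earlier. For each $i$, there is a kept index $j$ with $\ell_j\le\ell_i$ and $|i-j|\le12\ell_i$. Hence
\[
\sum_i\ell_i^{-2}\le\sum_{j\text{ kept}}\sum_{i\in\mathbb Z}\max\Big(\ell_j,\frac{|i-j|}{12}\Big)^{-2}
\le\sum_{j\text{ kept}}\frac C{\ell_j}\le\frac CK\sum_{j\text{ kept}}o_j(2\ell_j)\le C .
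\]

Let $d_i=I_i|\theta_i-\bar\theta_i|$. We have
\[
|\theta_i-\bar\theta_i|\le(|\theta_i-\beta|-C_1K)_++{\rm dist}(\theta_i,[\theta^*_{i+2\ell_i},\theta^*_{i-2\ell_i}])+o_i(\ell_i).
\]
Lemmas~\ref{apriori}--\ref{spacing} and \eqref{vitali} therefore give $\E'\sum_id_i^2\le CK^2$. Extend $d$ by zero, and let $d^*_i=\sup_\ell\ell^{-1}\sum_{|j-i|\le3\ell}d_j$. By the Hardy--Littlewood maximal inequality on $\mathbb Z$, also $\E'\sum_i(d_i^*)^2\le CK^2$.

It remains to compare $\hat\theta_i$ with $\bar\theta_i$. At most $6\ell_0$ indices in $\mathcal J$ have no available scale, and they contribute at most $CK^2$. For any other $i\in\mathcal J$, let $\ell_i'$ be the largest available scale. Put $\varepsilon_{i,\ell}=|E_{i-3\ell,\ell}|+|E_{i,\ell}|$ if $\ell$ is available at $i$, and $\varepsilon_{i,\ell}=0$ otherwise. For available $\ell$, both $Y_{i-3\ell,\ell}-\bar\theta_i$ and $\bar\theta_i-Y_{i,\ell}$ belong to
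\[
[-\varepsilon_{i,\ell}-d_i^*,\ o_i(\ell)+\varepsilon_{i,\ell}+d_i^*].
\]
Thus, the distance to $\bar\theta_i$ after the median step at scale $\ell$ is at most $o_i(\ell)+\varepsilon_{i,\ell}+d_i^*$. It is also at most the maximum of $\varepsilon_{i,\ell}+d_i^*$ and the distance before that step. We use the first bound at the scale $\min(\ell_i,\ell_i')$ and the second at larger scales. The final projection cannot increase the distance, so
\[
(\hat\theta_i-\bar\theta_i)^2\le C\Big\{o_i(\ell_i)^2+(d_i^*)^2+\sum_{\ell\ge\ell_i}\varepsilon_{i,\ell}^2+\varepsilon_{i,\ell_i'}^2\Big\}.
\]
By Lemma~\ref{noise} and \eqref{vitali}, the first three terms have total expectation at most $CK^2$.

For the last term, $\ell_i'=\ell$ implies $|i-\nu_r|\le6\ell$ for some $r\in\{1,2\}$. Lemma~\ref{noise} with the weights $e^{-|\nu_r-i|/\ell}$ bounds its total expectation by
\[
C\sum_{r=1}^2\sum_\ell\frac{K^2}{\ell^2}\,\E'\sum_ie^{-|\nu_r-i|/\ell}\le CK^2\sum_\ell\frac1\ell\le CK^2,
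\]
because the scales grow geometrically.
\end{proof}

\subsection{Global estimates}

The set in the next lemma appears in the work of \cite{biane} on free convolution, and the bound is a form of the classical comparison of area with half-plane capacity. We include a proof.

\begin{lemma}\label{area}
Let $\mu$ be a finitely supported measure on $\RR$. The set of $z$ in the upper half-plane with $\int|z-x|^{-2}\mu(\dd x)>1$ has area at most $\pi\mu(\RR)$.
\end{lemma}

\begin{proof}
Let $f_1(z)={\rm Im}\,z$, $f_2(z)=f_1(z)\int|z-x|^{-2}\mu(\dd x)$ and $f=\min(f_1,f_2)$. Both $f_1$ and $f_2$ are harmonic. We have $f=f_1$ near the atoms, $f=f_2$ near infinity, and $f=0$ on $\RR$. Apply Green's formula on a large half-disc from which small half-discs about the atoms have been removed. In the limit,
\[
\iint\nabla f\cdot\nabla f_1=\iint\nabla f\cdot\nabla f_2=\frac\pi2\mu(\RR),\qquad\iint\nabla f_1\cdot\nabla f_2=0 .
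\]
Since $(\nabla f-\nabla f_1)\cdot(\nabla f-\nabla f_2)=0$ almost everywhere, $\iint|\nabla f|^2=\pi\mu(\RR)$. On the set in question, $|\nabla f|=1$.
\end{proof}

Let $g(z)=\sum_{x\in\mathcal S}(x-z)^{-1}$ and $g^*_j=\sup_{L\ge1}|g(s_j+\ii L)|$.

\begin{lemma}\label{maximal}
$\sum_j(g^*_j)^2\le CD_1(s)$.
\end{lemma}

\begin{proof}
The function $g(\cdot+\ii/2)$ belongs to the Hardy space $H^3$ of the upper half-plane. Let $f$ be its imaginary part on $\RR$, and let $g^\sharp(x)=\sup\{|g(z+\ii/2)|:|{\rm Re}\,z-x|\le{\rm Im}\,z\}$. The nontangential maximal theorem and the M.~Riesz theorem give $\|g^\sharp\|_3\le C\|f\|_3$ \citep[Chapters II and III]{garnett}.

We have $g^\sharp(x)\ge g^*_j$ when $|x-s_j|\le1/2$, and $f(x)$ is at least the number of such $j$. Hence
\[
\sum_j(g^*_j)^2\le\int(g^\sharp)^2f\le C\|f\|_3^3 .
\]
By Young's inequality, $\|f\|_3^3\le C\sum_{r\in\mathbb Z}\#(\mathcal S\cap[r,r+1))^3\le CD_1(s)$.
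\end{proof}

Both $D_h$ and $T_h$ are nondecreasing in $h$. A termwise comparison shows that
\begin{equation}
T_h(s)\le(1+2\|s-s'\|_\infty/h)^4\,T_h(s'), \label{growth}
\end{equation}
and that the same holds for $D_h$.

\begin{lemma}\label{base}
Let $\Gamma(s)=\kappa m/h(s)^2+\sum_j\zeta'^2/(s_j^2+1)$. If $\kappa$ exceeds an absolute constant, then $a=b/4+e/2$ satisfies $G(a)\ge c_0\Gamma$ almost everywhere, where $c_0=1/2592$.
\end{lemma}

\begin{proof}
The pair terms in $G(e)$ are nonnegative because $s_je_j$ is nondecreasing in $s_j$. Since $\partial e_j/\partial s_j\ge-\zeta'/(s_j^2+1)$, we get $G(e)\ge\sum_j\zeta'^2/(s_j^2+1)$. By the concavity of $G$, it suffices to show that $G(b/2)\ge\kappa m/(1296h^2)$, where $h=h(s)$. We may assume that $h$ is finite. By \eqref{band} and \eqref{growth}, $h$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and $D_h(s)\ge\kappa m/81$.

Write $b_j=B(s_j)$, where $B(x)=-{\rm Re}\,g(x+\ii h)$ is odd, and note that ${\rm Im}\,g(x+\ii h)=N_h(x)/h$. Then
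\begin{equation}
\sum_{x,x'\in\mathcal S}B[x,x']=-\sum_{x\in\mathcal S}{\rm Re}\{g(x+\ii h)^2\}=2(D_h/h^2-|b|^2). \label{cubic}
\end{equation}
Both $\sum_xB(x)^2$ and $\sum_xN_h(x)^2/h^2$ are sums over triples of points of $\mathcal S$. We symmetrize them, as is customary for the Cauchy kernel \citep{melnikov}. Let $d_1,d_2,d_3$ be the cyclic differences of a triple, so that $d_1+d_2+d_3=0$. The two summands, added over cyclic permutations, equal
\[
\frac{h^2(d_1^2+d_2^2+d_3^2)/2}{\prod_r(d_r^2+h^2)}\qquad\text{and}\qquad
\frac{h^2(d_1^2+d_2^2+d_3^2+3h^2)}{\prod_r(d_r^2+h^2)},
\]
respectively. Hence $|b|^2\le D_h/(2h^2)$.

The sum over $i<j$ in Proposition~\ref{sure}, evaluated at $b$, equals one quarter of \eqref{cubic} minus $\frac12\sum_j\{B'(s_j)+B[s_j,-s_j]\}$. Each of $|B'(s_j)|$, $|B[s_j,-s_j]|$ and $|\partial b_j/\partial s_j|$ is at most $CN_h(s_j)/h^2$. For the last of these, we use $|\partial h/\partial s_j|\le1$. Moreover,
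\[
\sum_j\frac{b_j}{s_j}=\sum_{j,l}\frac1{2s_js_l}\Big\{\frac{(s_j+s_l)^2}{(s_j+s_l)^2+h^2}-\frac{(s_j-s_l)^2}{(s_j-s_l)^2+h^2}\Big\}\ge0 .
\]
Since $\sum_jN_h(s_j)\le(mD_h)^{1/2}\le9D_h/\sqrt\kappa$, we conclude that
\[
G(b/2)\ge\frac{D_h}{2h^2}-\frac34|b|^2-\frac{CD_h}{\sqrt\kappa\,h^2}
\ge\Big(\frac18-\frac C{\sqrt\kappa}\Big)\frac{D_h}{h^2}\ge\frac{\kappa m}{1296h^2}
\]
for large $\kappa$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{upper}}\label{proof1}

\begin{proof}
Let $\mu=\zeta\delta_0+\sum_{x\in\mathcal S}\delta_x$ and $\mathcal A(z)=\int|z-x|^{-2}\mu(\dd x)$. Associate with a cell the square $[cL,(c+1)L)\times[L,2L)$ in the upper half-plane. These squares are disjoint. Since $|t_i-c|<50$ for all inner values, there is an absolute constant $C_2\ge1$ such that
\begin{equation}
C_2^{-1}\le\frac{K}{L^2\{1+\mathcal A(z)\}}\le C_2\qquad\text{for every $z$ in the square of the cell.} \label{compare}
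\end{equation}
We fix $\kappa_0=4C_2^3(3+4\cdot51^2)$.

Call a cell eligible if $k\ge1$, $K\le\kappa_0L^2$, and either $L=1$ or $K\ge\kappa_0L^2/(4C_2^2)$. The cell used for $s_j$ is eligible. This follows from the minimality of $L_j$, from \eqref{compare}, and from $\mathcal A(s_j+\ii L/2)\le4\mathcal A(s_j+\ii L)$. Eligibility of a cell is determined by the variables on which $\PP'$ conditions. Thus, Lemma~\ref{cell} and \eqref{zones} give
\begin{equation}
\E_M|\hat y-y|^2\le C\,\E_M\sum_{\text{eligible}}\frac{K^2}{L^2}\le C\,\E_M\sum_{\text{eligible}}L^2 . \label{sumcells}
\end{equation}

There are at most $100m$ eligible cells with $L=1$. On the square of every other eligible cell, $\mathcal A\ge2+4\cdot51^2$. By Lemma~\ref{area}, the last sum in \eqref{sumcells} is at most $100m+\pi(2m+\zeta)$. This proves the theorem when $\zeta\le16m$.

Suppose that $\zeta>16m$. On the square of an eligible cell, $s_m\le(c+50)L\le51|z|$. If $s_m^2\ge\zeta/4$, the atom at zero therefore contributes at most $4\cdot51^2$ to $\mathcal A(z)$. Lemma~\ref{area}, applied without this atom, then bounds the sum by $100m+2\pi m$.

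Finally, project the columns of $X$ onto a $\zeta$-dimensional subspace orthogonal to the columns of $M$. This shows that $s_m$ is at least the smallest singular value of a $\zeta\times m$ standard normal matrix. The latter is below $\sqrt\zeta-\sqrt m-z$ with probability at most $e^{-z^2/2}$ \citep[Theorem II.13]{ds}. Hence $\zeta\,\PP_M(s_m^2<\zeta/4)\le\zeta e^{-\zeta/32}\le C$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
The loss of the oracle equals $\|Z\|_\F^2-\sum_i(u_i^\top Zv_i)^2$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $M$, and put $\delta(M)=\min(\sigma_1-\sigma_2,\dots,\sigma_{m-1}-\sigma_m,\sigma_m)$. To compute $R^*(M)$, we may take $M$ diagonal. For fixed $Z$, the perturbation of the singular vectors is $O(\|Z\|_\F/\delta(M))$, so that $u_i^\top Zv_i\to Z_{ii}$ as $\delta(M)\to\infty$. By dominated convergence, $R^*(M)\to nm-m$.

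Hence, for every $\epsilon>0$, the set $\{M:R^*(M)\le nm-m+\epsilon\}$ contains cubes of arbitrarily large side length $d$. By the van Trees inequality, the maximum risk of any estimator over such a cube is at least $nm/(1+4\pi^2/d^2)$. Letting $d\to\infty$ and then $\epsilon\to0$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{minimax}}

\begin{proof}
The constants $C$ in this proof do not depend on $\kappa$. We first show that
\begin{equation}
|\hat y-(s-a)|^2\le CT_1(s). \label{pointwise}
\end{equation}
Let $\mu$ and $\mathcal A$ be as in Section~\ref{proof1}, and put $g_\mu(z)=g(z)-\zeta/z$ and $z_j=s_j+\ii L_j$. In the cell used for $s_j$, we have $|\hat y_j-\beta/L_j|\le CL_j$. The definition of $\beta$, together with $k\le CL_j^2$ and $\mathcal A\le C$ on the square of this cell, gives
\[
|\beta/L_j-s_j-{\rm Re}\,g_\mu(z_j)|\le CL_j .
\]
If $L_j>1$, then $L_j\le L_j\mathcal A(z_j)={\rm Im}\,g_\mu(z_j)$. Therefore,
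\[
|\hat y_j-s_j|\le C\{1+|g_\mu(z_j)|\}\le C\{1+g^*_j+\zeta'(s_j^2+1)^{-1/2}\}.
\]
The same bound holds for $|a_j|$, because $|b_j|\le g^*_j$. Lemma~\ref{maximal} and $D_1\ge m$ now give \eqref{pointwise}.

Let $\mathcal B=\{T_1(s)>162\kappa m\}$. Outside $\mathcal B$, \eqref{pointwise} implies $|\hat\sigma-y|^2\le2|\hat y-y|^2+C\kappa m$. By Theorem~\ref{upper}, the regret of $\hat M_\kappa$ is at most $(2C_0+C\kappa)m$.

It remains to prove minimaxity. By \eqref{decomp}, Proposition~\ref{sure} and Lemma~\ref{base},
\[
R(M,\hat M_\kappa)\le nm-c_0\E_M\Gamma+\Delta,\qquad
\Delta=\E_M\big[1_{\mathcal B}\{|\hat y-y|^2-|s-a-y|^2\}\big].
\]
We have $|x|^2-|x'|^2\le2|x|\,|x-x'|$ for all vectors $x,x'$. Thus, Theorem~\ref{upper}, \eqref{pointwise} and the Cauchy--Schwarz inequality give
\begin{equation}
\Delta\le\min\big\{C_0m,\ C(m\,\E_M[1_{\mathcal B}T_1])^{1/2}\big\}. \label{leak}
\end{equation}
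We must show that $\Delta\le c_0\E_M\Gamma$. If $\E_M\Gamma\ge\kappa m/2$, this holds as soon as $\kappa\ge2C_0/c_0$. If $\E_M\Gamma=0$, then $\zeta'=0$ and $T_1\le4m^3<\kappa m$, so that $\mathcal B$ is empty.

In the remaining case, define $H>1$ by $\E_M\Gamma=\kappa m/(2H^2)$. By Markov's inequality, the set $\mathcal D=\{X:\Gamma<\kappa m/H^2\}$ has probability at least $1/2$. On $\mathcal D$ we have $h(s)>H$, and hence $D_H<\kappa m$ by \eqref{band}. The other part of $T_H$ is at most $H^2\Gamma$. Thus, $T_H\le2\kappa m$ on $\mathcal D$.

Let $r$ be the Frobenius distance from $X$ to $\mathcal D$. Gaussian concentration gives $\PP_M(r>z)\le e^{-z^2/2}$, so that $\E_Mr^4\le C$. Since singular values are $1$-Lipschitz, \eqref{growth} yields
\[
T_1\le T_H\le2\kappa m(1+2r/H)^4\qquad\text{for every }X .
\]
On $\mathcal B$, it follows that $r>H$ and $T_1\le162\kappa m(r/H)^4$. Hence $\E_M[1_{\mathcal B}T_1]\le C\kappa m/H^4$, and \eqref{leak} gives
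\[
\Delta\le\frac{C\sqrt\kappa\,m}{H^2}=\frac{2C}{\sqrt\kappa}\,\E_M\Gamma .
\]
This is at most $c_0\E_M\Gamma$ when $\kappa$ is a sufficiently large absolute constant.
\end{proof}

\subsection{Proofs of Corollaries~\ref{admissible} and \ref{predict}}

\begin{proof}[Proof of Corollary~\ref{admissible}]
Let $\mathcal C$ be the set of estimators whose risk is everywhere at most that of $\hat M_\kappa$. It is a convex subset of $L^2(\PP_0)$, and it is closed by Fatou's lemma. It therefore has a unique element $\hat M$ of minimum norm, that is, of minimum risk at $M=0$. An estimator dominating $\hat M$ would be another such element, so $\hat M$ is admissible. Since $\mathcal C$ is orthogonally invariant, uniqueness also makes $\hat M$ equivariant.

Every admissible estimator of a normal mean under quadratic loss is generalized Bayes \citep{brown}. Thus, $\hat M=X+\nabla\log m_\pi(X)$, where $m_\pi$ is the marginal density under some prior measure $\pi$. Equivariance implies that $m_\pi$ is invariant. By the uniqueness of Laplace transforms, so is $\pi$.
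\end{proof}

\begin{proof}[Proof of Corollary~\ref{predict}]
We use a path form of the relation between estimation and prediction due to \cite{glx}. Let $X_t=tM+W_t$, where $W$ is a standard matrix Brownian motion, and identify $(X,\tilde X)$ with $(X_1,X_2-X_1)$. Put $f_t(x)=t^{-1/2}\hat M_\kappa(t^{-1/2}x)$. Since $T_1$ and $a$ are bounded, $f_t(x)-x/t$ is bounded for $1\le t\le2$ by \eqref{pointwise}. Hence
\[
\dd\Xi_t=f_t(\Xi_t)\,\dd t+\dd W'_t,\qquad\Xi_1=X,
\]
has a unique weak solution on $[1,2]$, where $W'$ is a Brownian motion. Let $\hat p(\cdot\mid X)$ be the density of $\Xi_2-X$. By the data processing inequality and Girsanov's theorem,
\[
R_{\rm KL}(M,\hat p)\le\frac12\int_1^2\E\|f_t(X_t)-M\|_\F^2\,\dd t=\frac12\int_1^2R(\sqrt tM,\hat M_\kappa)\,\frac{\dd t}t .
\]

On the other hand, an equivariant predictive density has constant risk on the orbit of $M$. This risk is at least the Bayes risk for a matrix $M'$ drawn uniformly from that orbit, which is the conditional mutual information $I(M';X_2\mid X_1)$. By the identity of \cite{gsv}, the latter equals $\frac12\int_1^2\E\|M'-\E[M'\mid X_t]\|_\F^2\,\dd t$. The posterior mean under an invariant prior has the form \eqref{equiv}. Therefore,
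\[
R^*_{\rm KL}(M)\ge\frac12\int_1^2R^*(\sqrt tM)\,\frac{\dd t}t .
\]
Both assertions now follow from Theorem~\ref{minimax}.
\end{proof}

\end{document}
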